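# RBF NETS WITH NEAREST-CENTRE WEIGHTS: THE SEARCH NORM DETERMINES THE NUMBER OF CENTRES

Claude

*Autonomous unpublished manuscript*

A Gaussian RBF density estimator can be trained in one pass by keeping $N$ of $n$ observations as centres and weighting each centre by the number of observations nearest to it. We ask how its accuracy depends on the meaning of "nearest". We consider the mean-square error at a point where the density is positive and $C^2$ and the leading Parzen bias does not vanish. The dimension $m$ is fixed, and the width satisfies $\sigma\to0$, $N\sigma^m\to\infty$. The number of centres necessary and sufficient for the rate of the full Parzen estimator has order $n^{1-16/(m+4)^2}$ if the search norm comes from an inner product. For every other norm on $\mathbb R^m$ it has order $n^{1-8/((m+2)(m+4))}$. The gap is explained by a converse of Sibson's identity for Voronoi cells: the identity holds only in Euclidean norms. For data on a compact smooth $m$-manifold without boundary, searching after a normal random projection to $m+1$ dimensions almost surely keeps the first exponent. With $m$ or fewer dimensions, a fixed fraction of the sample must be kept.

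**Keywords:** radial basis functions, density estimation, Voronoi weights, Sibson's identity, characterization of ellipsoids, normal random projection.

## 1. Introduction

A Parzen estimator has one neuron per observation, which is too many for a long data stream. Skubalska-Rafajłowicz (2008) combined two remedies. The first keeps only the first $N$ observations as centres and lets each later observation add one to the weight of its nearest centre. The second is a random linear input layer. Her theorem uses the approximate preservation of distances to bound the effect of this layer on a net whose weights are given.

The weights, however, also depend on the geometry. They come from a nearest-centre search, which is the main cost of training, and one would like to run this search in a cheap norm or on projected data. Which property of the search metric governs the accuracy of the net?

Asymptotically, it is not the distortion of distances. Suppose the density is positive and $C^2$ near the point of estimation, and the intrinsic dimension $m$ is fixed. Under the conditions listed in Section 2, there are three cases.

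1. The search is Euclidean along the data. The reduction to $N$ centres then adds a term of exact order $(N\sigma^m)^{-1-4/m}$ to the mean-square error, however large the distortion.
2. The search uses any other norm along the data. The term has exact order $(N\sigma^m)^{-1-2/m}$, however small the distortion. For data on a lower-dimensional manifold we require the norm to be smooth.
3. The search follows a linear map that folds the data. The error is then at least of order $(N\sigma^m)^{-1}$, as if the other $n-N$ observations had been discarded.

For data on a compact smooth manifold without boundary, a normal random projection passes from the third case to the first at dimension $m+1$.

**1.1. Reduced estimators and Voronoi weights.** Binning on a regular grid was analysed by Hall and Wand (1996). Turner *et al.* (2021) showed that, with optimized centres and weights, slightly more than $n^{d/(d+4)}$ centres suffice for twice differentiable densities on $\mathbb R^d$. That is fewer than the counting rule needs, but the construction is not a simple count.

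The closest results concern integration. On the line, Voronoi weights give the trapezoidal rule with random nodes, whose second-order accuracy is due to Yakowitz *et al.* (1978). In metric spaces of dimension $m$, Leluc *et al.* (2025) obtained the error $O(N^{-1/2-s/m})$ for a related nearest-neighbour rule and Hölder exponents $s\le1$. Chenavier *et al.* (2025) studied Voronoi reweighting of Poisson points. Klatt *et al.* (2025) proved hyperuniformity, that is, the vanishing of the leading variance term, for constructions based on Poisson–Voronoi volumes.

The bound of Leluc *et al.* with $s=1$ has the order of our second case, and it does not distinguish between norms. We show that this order is exact for the counting rule in every non-Euclidean norm, and is improved precisely in the Euclidean ones.

**1.2. Sibson's identity and other tools.** Sibson (1980) proved that a point inserted into a Euclidean Voronoi diagram is the average of its neighbours, weighted by the volumes it takes from them. Aurenhammer (1988) and Claverol *et al.* (2024) extended this to power diagrams and higher-order diagrams. To our knowledge, the converse proved here is new.

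Our variance calculation follows the martingale and add-one-cost method of Penrose and Yukich (2001). The fact that $m+1$ generic measurements identify a typical point of an $m$-dimensional set is also known (Sauer *et al.*, 1991; Barański *et al.*, 2020).

Section 2 describes the net. Section 3 proves the converse of Sibson's identity, and Section 4 derives the mean-square error. Section 5 treats projections and the number of centres.

## 2. RBF nets with nearest-centre weights

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$. The centres are $X_1,\dots,X_N$, where $N\le n$. Fix a seminorm $\rho$, and let $\psi(x)$ be the centre minimizing $\rho(x-X_j)$, with ties going to the smallest index. Let $n_j$ be one plus the number of observations $X_i$, $i>N$, assigned to the $j$th centre. The net is

$$
y(x)=\frac{1}{n(2\pi\sigma^2)^{m/2}}\sum_{j=1}^N n_j\exp\Big(-\frac{|x-X_j|^2}{2\sigma^2}\Big),\tag{1}
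$$

where $|\cdot|$ is the standard Euclidean norm. For $m=d$ and $\rho=|\cdot|$, this is the estimator (3) of Skubalska-Rafajłowicz (2008).

We call any norm induced by an inner product *Euclidean*. Throughout, $\mu$, $\rho$ and a point $x_0$ are fixed, and $C,c$ denote positive constants that may depend on them. Limits are taken along *admissible* sequences:

$$
\sigma\to0,\qquad \lambda:=N\sigma^m\to\infty .
$$

**2.1. Assumptions.** We always assume the following about the data.

**(A)** Near $x_0$, the law $\mu$ is carried by an $m$-dimensional $C^\infty$ submanifold $M\ni x_0$ and has a positive $C^2$ density $f$ with respect to its volume. If $m<d$, the support of $\mu$ is compact.

The case $m=d$ is that of an ordinary density, with no condition on the tails. We identify the tangent space $T$ of $M$ at $x_0$ isometrically with $\mathbb R^m$. The search will satisfy one of two conditions.

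**(B)** *Separation.* We have $\rho(x-x_0)\ge c|x-x_0|$ on the support of $\mu$. If $m<d$, then $\rho$ is $C^\infty$ on $\{\rho>0\}$.

**(F)** *Folding.* We have $\rho(v)=\rho'(Sv)$, where $\rho'$ is a norm on $\mathbb R^k$, $1\le k\le m$, and the matrix $S$ maps $T$ onto $\mathbb R^k$. The law of $SX_1$ has a positive $C^2$ density near $Sx_0$. If $k=m$, there is also a point $x_1\ne x_0$ with $Sx_1=Sx_0$, at which (A) holds and whose tangent space is mapped onto $\mathbb R^k$.

Under (B), the restriction $\rho_0$ of $\rho$ to $T$ is a norm. If $m=d$, every norm satisfies (B). For nondegenerate Gaussian data, every other nonzero seminorm satisfies (F).

**2.2. The Parzen estimator.** Write $M$ near $x_0$ as a graph $u\mapsto\varphi(u)$ over a ball in $T$, with $\varphi(0)=x_0$. Let $q$ be the density of $\mu$ in this chart, so that $q(0)=f(x_0)$.

Let $g(x)$ be the kernel $(2\pi\sigma^2)^{-m/2}e^{-|x-x_0|^2/2\sigma^2}$ multiplied by a fixed smooth cut-off with small support, equal to one near $x_0$. The cut-off changes (1) by $O(\sigma^{-m}e^{-c/\sigma^2})=o(\sigma^2)$, which affects none of our statements. We therefore work with

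$$
y=\frac1n\sum_{j\le N} n_jg(X_j),\qquad P_n=\frac1n\sum_{i\le n}g(X_i).
$$

Let $K$ be the standard normal density on $\mathbb R^m$. We have $|\varphi(u)-x_0|^2=|u|^2+Q_4(u)+O(|u|^5)$ for a quartic form $Q_4$. Hence, in the chart, $g(u)=\sigma^{-m}K_\sigma(u/\sigma)$, where $K_\sigma\to K$ in $C^2$ on compact sets and

$$
|\nabla^lK_\sigma(t)|\le C(1+|t|)^{-m-1},\qquad l=0,1,2.\tag{2}
$$

Taylor expansion gives the usual formulae

$$
\mathbb EP_n=f(x_0)+\beta\sigma^2+o(\sigma^2),\qquad
\operatorname{var}P_n=\frac{f(x_0)+o(1)}{(4\pi)^{m/2}n\sigma^m},\tag{3}
$$

with $\beta=\frac12\operatorname{tr}\nabla^2q(0)-\frac12f(x_0)\int Q_4K$. If $m=d$, then $\beta$ is half the Laplacian of $f$ at $x_0$.

## 3. Voronoi cells in normed spaces

Let $\rho_0$ be any norm on $\mathbb R^m$, and let $\eta$ be a Poisson process of unit intensity. Write $\psi_\eta(u)$ for the point of $\eta$ nearest to $u$. Spheres have measure zero, so this point is almost surely unique for almost every $u$. The cell of a point inserted at the origin is

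$$
V=\{u:\rho_0(u)<\rho_0(u-\psi_\eta(u))\}.
$$

Define a random vector and a random matrix by

$$
\Phi_1=\int_V\psi_\eta(u)\,du,\qquad \Phi_2=\frac12\int_V\psi_\eta(u)\psi_\eta(u)^T\,du .
$$

Let $r$ be the supremum of the radii of closed balls that contain $0$ and have no point of $\eta$ in their interior. Both $V$ and $\psi_\eta(V)$ lie within $2r$ of the origin. If $r>t$, then by convexity one of a bounded number of fixed balls of radius $t/3$ is empty. Thus $\Pr(r>t)\le Ce^{-ct^m}$, and $\Phi_1,\Phi_2$ have all moments.

Sibson's identity states that $\Phi_1=0$ in the Euclidean case. The following converse needs neither smoothness nor strict convexity.

**Theorem 1.** *The equality $\Phi_1=0$ holds almost surely if and only if $\rho_0$ is Euclidean.*

*Proof.* The gradient of a compactly supported Lipschitz function has integral zero. If $\rho_0(u)^2=u^TGu$ with $G$ symmetric, apply this to $\big(\rho_0(u-\psi_\eta(u))^2-\rho_0(u)^2\big)_+$. Its gradient is $-2G\psi_\eta(u)\mathbf 1_V(u)$ almost everywhere, which gives Sibson's identity.

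Now assume that $\Phi_1=0$ almost surely. We shall show that the points of the unit sphere depend linearly on the gradients of $\rho_0$ at those points.

*Step 1: inserting two points.* Put $\Phi(z,\eta)=\int(\psi_\eta-\psi_{\eta\cup\{z\}})\,du$. By stationarity, $\Phi(z,\eta)=0$ almost surely for each $z$. Mecke's formula (Last and Penrose, 2017) states that

$$
\mathbb E\int h(z',\eta\cup\{z'\})\,dz'=\mathbb E\sum_{z'\in\eta}h(z',\eta)\qquad\text{for }h\ge0 .
$$

Taking $h=\mathbf 1\{\Phi(z,\eta)\ne0\}$ shows that also $\Phi(z,\eta\cup\{z'\})=0$ for almost every $(z,z',\eta)$.

Subtract the two identities. The resulting integrand vanishes unless both inserted points are nearer to $u$ than $\eta$ is. Hence, for almost every $(z,z',\eta)$,

$$
\int_\Omega\big(\psi_\eta(u)-z^{\rm far}(u)\big)\,du=0,\tag{4}
$$

where $z^{\rm far}(u)$ is the farther of $z,z'$ from $u$, and

$$
\Omega=\{u:\max(\rho_0(u-z),\rho_0(u-z'))<\rho_0(u-\psi_\eta(u))\}.
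$$

*Step 2: a relation between gradients.* The norm is differentiable almost everywhere. Its gradients span $\mathbb R^m$, since otherwise it would be constant in some direction. Choose points of differentiability $\theta_1,\dots,\theta_m$ on the unit sphere with linearly independent gradients $\xi_1,\dots,\xi_m$. Let $\theta_0$ be any point of differentiability on the unit sphere, with gradient $\xi_0$. By homogeneity, $\xi_j\cdot\theta_j=1$.

For $b\in\mathbb R$, put

$$
w(v)=1-\max_{1\le j\le m}|\xi_j\cdot v|-|\xi_0\cdot v+b|,\qquad P=\{w>0\}.
$$

The set $P$ is bounded. Let $P_j$ be the part of $P$ where the maximum is attained at $j$, and set

$$
\alpha_0=\int_P\operatorname{sgn}(\xi_0\cdot v+b)\,dv,\qquad
\alpha_j=\int_{P_j}\operatorname{sgn}(\xi_j\cdot v)\,dv .
$$

The function $H(b)=\int w_+\,dv$ is Lipschitz, positive at $b=0$ and zero for large $b$. Its derivative equals $-\alpha_0$ almost everywhere. We can therefore fix $b$ with $\alpha_0\neq0$. Then $P$ is nonempty, and $\{w=0\}$ is a null set because $w$ is concave. From $\int\nabla w_+=0$ we obtain

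$$
\sum_{j=0}^m\alpha_j\xi_j=0.\tag{5}
$$

*Step 3: the same relation between points.* Let $L=2+\sup_P\rho_0$, and let $\delta>0$ be small. Consider configurations with the following properties, all distances being measured in $\rho_0$.

(i) The points $z$ and $z'$ are within $\delta^2$ of $-(1+\delta b)\theta_0$ and $(1-\delta b)\theta_0$, respectively.

(ii) The ball of radius $1+L\delta$ about the origin contains exactly $2m$ points of $\eta$, one within $\delta^2$ of each of $\pm(1+\delta)\theta_j$, $1\le j\le m$.

(iii) Every point of the boundary of this ball is within $\delta$ of a point of $\eta$.

These configurations have positive measure. For each $\delta$ we can thus choose one that satisfies (4).

We first localize $\Omega$. By (iii), the distance from $u$ to $\eta$ is at most $|\rho_0(u)-1-L\delta|+\delta$. By (i) and the triangle inequality,

$$
\max(\rho_0(u-z),\rho_0(u-z'))\ge\max\big(1-\delta^2,\ \rho_0(u)-|b|\delta-\delta^2\big).
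$$

Comparing these bounds gives $\Omega\subset\{\rho_0\le(L+2)\delta\}$ for small $\delta$.

Now put $u=\delta v$ with $v$ fixed. By differentiability, the distances from $u$ to $z$ and $z'$ are, respectively,

$$
1+\delta(\xi_0\cdot v+b)+o(\delta)\qquad\text{and}\qquad1-\delta(\xi_0\cdot v+b)+o(\delta).
$$

The distance to the point near $\pm(1+\delta)\theta_j$ is $1+\delta(1\mp\xi_j\cdot v)+o(\delta)$. If $v\in P$, all other points of $\eta$ are at distance at least $1+2\delta$.

It follows that $\mathbf 1_\Omega(\delta v)\to\mathbf 1_P(v)$ almost everywhere. Moreover, for almost every $v\in P_j$,

$$
\psi_\eta(\delta v)\to\operatorname{sgn}(\xi_j\cdot v)\,\theta_j,\qquad
z^{\rm far}(\delta v)\to-\operatorname{sgn}(\xi_0\cdot v+b)\,\theta_0 .
$$

Dividing (4) by $\delta^m$ and using bounded convergence, we get

$$
\sum_{j=0}^m\alpha_j\theta_j=0.\tag{6}
$$

*Step 4: conclusion.* Define a linear map $A$ by $A\xi_j=\theta_j$ for $1\le j\le m$. It does not depend on $\theta_0$. Since $\alpha_0\ne0$, equations (5) and (6) give $\theta_0=A\xi_0$. Thus $x=\rho_0(x)A\nabla\rho_0(x)$ for almost every $x$. In particular, $A$ is invertible, and

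$$
x\cdot A^{-1}x=\rho_0(x)\,x\cdot\nabla\rho_0(x)=\rho_0(x)^2 .
$$

By continuity this holds for all $x$, so $\rho_0$ is Euclidean. ∎

**3.1. The variance constants.** Give the points of $\eta$ independent uniform marks in $[0,1]$. Let $\eta_s$ consist of the marked points whose mark is at most $s$. For $p=1,2$, define

$$
\kappa_p=\int_{\mathbb R^m}\int_0^1\mathbb E\big\langle\nabla^pK(t),\,\mathbb E(\Phi_p\mid\eta_s)\big\rangle^2\,ds\,dt<\infty .\tag{7}
$$

**Corollary 1.** *We always have $\kappa_2>0$. We have $\kappa_1>0$ if and only if $\rho_0$ is not Euclidean.*

*Proof.* The matrix $\Phi_2$ is almost surely positive semidefinite and nonzero, while $\nabla^2K(t)$ is negative definite for $|t|<1$. Hence $\kappa_2>0$.

By the symmetry of $K$,

$$
\kappa_1=\|\partial_1K\|_2^2\int_0^1\mathbb E|\mathbb E(\Phi_1\mid\eta_s)|^2\,ds .
$$

By martingale convergence, the integrand tends to $\mathbb E|\Phi_1|^2$ as $s\uparrow1$. Now apply Theorem 1. ∎

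## 4. Accuracy of the net for a given search norm

**Theorem 2.** *Assume (A) and (B). Let $p=2$ if $\rho_0$ is Euclidean, and $p=1$ otherwise. Then $\kappa_p>0$ and, along every admissible sequence,*

$$
\mathbb E\big(y(x_0)-f(x_0)\big)^2=(\beta^2+o(1))\sigma^4+(1+o(1))\left[\frac{f(x_0)}{(4\pi)^{m/2}n\sigma^m}+\frac{\kappa_p\,f(x_0)^{1-2p/m}}{(N\sigma^m)^{1+2p/m}}\right].
$$

The proof rests on three lemmas, in which (A) and (B) are assumed. We identify points of $M$ near $x_0$ with their coordinates. Since $\rho$ is Lipschitz,

$$
\big|\rho(\varphi(u)-\varphi(v))-\rho_0(u-v)\big|\le C(|u|+|v|)\,|u-v|.\tag{8}
$$

Let $B(x,t)$ denote a closed $\rho$-ball. By (B) and (8), we can fix a small $t_0$ such that $B(x_0,10t_0)\cap\operatorname{supp}\mu$ lies in the chart, and $\rho$-distances there are comparable to coordinate distances. We choose the cut-off so that $g$ vanishes outside $B(x_0,t_0)$. Put

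$$
U=B(x_0,3t_0)\cap\operatorname{supp}\mu,\qquad \varepsilon=(Nf(x_0))^{-1/m}=o(\sigma).
$$

**4.1. Size and mean mass of a cell.** For a sample of $N-1$ or $N$ centres, let $D(x)$ be the $\rho$-distance from $x$ to the sample. Define

$$
r(z)=\sup\{D(x):x\in\operatorname{supp}\mu,\ \rho(x-z)\le D(x)\},
$$

and let $\mathcal E$ be the event that $r(z)\le t_0$ for all $z\in U$.

**Lemma 1.** *We have $\Pr(\mathcal E^c)\le Ce^{-cN}$. For $z\in U$ and $t>0$, we have $\Pr(\mathcal E,\ r(z)>t)\le Ce^{-cNt^m}$.*

*Proof.* If $m<d$, cover the compact support by finitely many balls of radius $t_0/2$ and positive mass. If each contains a centre, then $D\le t_0$ on the support. If $m=d$, an empty ball of radius greater than $t_0$ that meets $U$ contains, by convexity, one of finitely many fixed balls of radius $t_0/3$ near $x_0$. This proves the first bound.

Suppose next that $s<D(x)\le2s$, where $s\le t_0$ and $\rho(x-z)\le D(x)$. Take an $s/2$-net of $B(z,2s)\cap\operatorname{supp}\mu$ of bounded cardinality. The ball of radius $s/2$ about one of its points is empty, and this ball has mass at least $cs^m$. Summing over $s=2^it$, $i\ge0$, gives the second bound when $Nt^m\ge1$. Otherwise the bound is trivial. ∎

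Let $V(z)$ be the set of points of the support assigned to the $j$th centre when that centre equals $z$. When discussing $V(z)$, we compute $r(z)$ and $\mathcal E$ from the other $N-1$ centres.

**Lemma 2.** *Uniformly in $j$ and $z\in U$, we have $N\,\mathbb E\mu(V(z))=1+O(N^{-2/m})$.*

*Proof.* We first show that small spheres centred on $M$ near $x_0$ are $\mu$-null, and that

$$
\mu(B(x,t))=t^m\big(\omega(x)+O(t^2)\big)\tag{9}
$$

for a positive $C^2$ function $\omega$. For $m=d$, this follows from the central symmetry of balls.

For $m<d$, $|\theta|=1$ and $s>0$, write $\rho(\varphi(x+s\theta)-\varphi(x))=sF(x,\theta,s)$, where

$$
F(x,\theta,s)=\rho\Big(\int_0^1\varphi'(x+hs\theta)\theta\,dh\Big).
$$

For small $|s|$, this function is smooth, positive and invariant under $(\theta,s)\mapsto(-\theta,-s)$. By the implicit function theorem, $B(x,t)$ has a smooth radial function $tR_1+t^2R_2+O(t^3)$ in the chart, with $R_1$ even and $R_2$ odd in $\theta$. When $q$ is integrated in polar coordinates, the terms of order $t^{m+1}$ are odd and cancel. This proves (9).

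For $x=z+u$ in the chart, let $t$ be the $\rho$-distance between $x$ and $z$. Put $a=\mu(B(x,t))$ and $b=\mu(B(z,t))$. By Lemma 1,

$$
N\,\mathbb E\mu(V(z))=N\int_{B(z,t_0)}(1-a)^{N-1}d\mu(x)+O(Ne^{-cN}).
$$

With $b$ in place of $a$, the first term would equal $1-(1-\mu(B(z,t_0)))^N$ exactly. It remains to bound the difference.

Put $\rho_z(u)=\rho(\varphi'(z)u)$ and $b_0=\omega(z)\rho_z(u)^m$. Both are even in $u$. Since $t=\rho_z(u)+O(|u|^2)$, formula (9) gives

$$
a,b=b_0+O(|u|^{m+1}),\qquad a-b=\rho_z(u)^m\,\nabla\omega(z)\cdot u+O(|u|^{m+2}).
$$

By the mean value theorem, $\big[(1-a)^{N-1}-(1-b)^{N-1}\big]q(z+u)$ equals

$$
-(N-1)(1-b_0)^{N-2}q(z)\rho_z(u)^m\,\nabla\omega(z)\cdot u
+O\Big(\big(N|u|^{m+2}+N^2|u|^{2m+2}\big)e^{-cN|u|^m}\Big).
$$

The first term is odd in $u$. It integrates to zero over a small fixed ball and is exponentially small outside that ball. The integral of the remainder, multiplied by $N$, is $O(N^{-2/m})$. ∎

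**4.2. Fluctuations caused by the centres.** Let $W=\int g(\psi(x))\,d\mu(x)$. This is the output that the net would have after an infinitely long training stream.

**Lemma 3.** *With $p$ as in Theorem 2,*

$$
\operatorname{var}W=(\kappa_p+o(1))f(x_0)^{1-2p/m}\lambda^{-1-2p/m}+o(\sigma^4).
$$

*Proof. Step 1: martingale decomposition.* Let $\psi^-$ be the assignment after deleting the $j$th centre. The change in $W$ caused by restoring this centre is $\Delta_j=\Delta(X_j)$, where

$$
\Delta(z)=\int_{V(z)}\big(g(z)-g(\psi^-(x))\big)\,d\mu(x).
$$

Let $\mathbb E_j$ denote conditional expectation given $X_1,\dots,X_j$. Since $W-\Delta_j$ does not depend on $X_j$,

$$
\operatorname{var}W=\|\Delta\|^2:=\sum_{j\le N}\mathbb E(\mathbb E_j\Delta_j-\mathbb E_{j-1}\Delta_j)^2
=\sum_{j\le N}\big[\mathbb E(\mathbb E_j\Delta_j)^2-\mathbb E(\mathbb E_{j-1}\Delta_j)^2\big].\tag{10}
$$

Here $\|\cdot\|$ is a seminorm on arrays of random variables, and $\|\Delta\|^2\le\sum_j\mathbb E\Delta_j^2$.

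We have $|\Delta|\le C\sigma^{-m}\le CN$. By Lemma 1, the event $\mathcal E^c$ contributes an exponentially small amount to this seminorm, which is negligible because $\lambda\le N$.

Suppose that $\mathcal E$ holds and the integrand of $\Delta(z)$ is nonzero at $x$. Both $z$ and $\psi^-(x)$ lie in $B(x,D(x))$, and one of them lies in $B(x_0,t_0)$. Hence $D(x)\le t_0$ and $z\in U$. For $z\in U$, the sets $V(z)$ and $\psi^-(V(z))$ lie within $2r$ of $z$, where $r=r(z)$.

*Step 2: removing the linear term when $p=2$.* Let $\rho_0(u)^2=u^TGu$ and $Q(u,v)=\frac12\rho(\varphi(u)-\varphi(v))^2$. The gradient of $\rho^2$ is homogeneous of degree one and smooth in a cone around $T\setminus\{0\}$. Therefore

$$
\nabla_uQ(u,v)=G(u-v)+O\big((|u|+|v|)|u-v|\big).
$$

On $\mathcal E$, the function $\big(Q(u,\psi^-(u))-Q(u,z)\big)_+$ is Lipschitz and compactly supported in the chart. Integrating its gradient, and using $q(u)=q(z)+O(r)$, we obtain

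$$
\int_{V(z)}(\psi^-(u)-z)\,q(u)\,du=O\big((|z|+r)r^{m+1}\big).\tag{11}
$$

For either value of $p$, on $\mathcal E$ and for $z\in U$, define

$$
\Gamma(z)=-\int_{V(z)}\Big[g(\psi^-(u))-g(z)-\mathbf 1_{p=2}\,\nabla g(z)\cdot(\psi^-(u)-z)\Big]q(u)\,du .
$$

Set $\Gamma(z)=0$ otherwise, and put $\Gamma_j=\Gamma(X_j)$.

For $p=1$ we have $\Gamma=\Delta$ on $\mathcal E$. For $p=2$, the bounds (2) and (11), together with Lemma 1, give

$$
\|\Delta-\Gamma\|^2\le CN\sigma^{-m}\varepsilon^{2m+2}\le C\sigma^2\lambda^{-1-2/m}\le C\lambda^{-1/2}\big(\sigma^4+\lambda^{-1-4/m}\big).
$$

In both cases it therefore suffices to evaluate $\|\Gamma\|^2$.

*Step 3: the Poisson limit.* Put $\tau=(\varepsilon/\sigma)^{m+p}$. By Taylor's formula and (2),

$$
|\Gamma(z)|\le C(r/\sigma)^{m+p}(1+r/\sigma)^{m+1}(1+|z|/\sigma)^{-m-1}.
$$

Lemma 1 then yields

$$
\big(\mathbb E\Gamma(\sigma t)^4\big)^{1/4}\le C\tau(1+|t|)^{-m-1}.\tag{12}
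$$

By Jensen's and Minkowski's inequalities,

$$
\sum_j\mathbb E(\mathbb E_{j-1}\Gamma_j)^2\le N\Big(\int\big(\mathbb E\Gamma(z)^2\big)^{1/2}d\mu(z)\Big)^2\le C\sigma^m\lambda\tau^2=o(\lambda\tau^2).
$$

For the other sum in (10), note that $\mathbb E(\mathbb E_j\Gamma_j)^2=\mathbb E\Gamma_j\Gamma_j'$, where $\Gamma_j'$ is computed after resampling $X_{j+1},\dots,X_N$.

Fix $t\in\mathbb R^m$ and $s\in(0,1)$. Take $j=\lceil sN\rceil$ and $z=\sigma t$, and magnify the chart about $z$ by $1/\varepsilon$. On each bounded set, the earlier centres, the later centres and their resampled copies converge in total variation to independent Poisson processes of intensities $s$, $1-s$ and $1-s$.

By Lemma 1 and the tail bound in Section 3, a sufficiently large bounded set contains the cells and their assigned centres with probability as close to one as desired. For a fixed finite configuration in that set, (8) shows that the assignment of each point without a tie converges to its $\rho_0$-assignment. Taylor's formula and bounded convergence now give

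$$
\tau^{-1}\big(\Gamma(\sigma t),\Gamma'(\sigma t)\big)\ \longrightarrow\ -f(x_0)\big(\langle\nabla^pK(t),\Phi_p\rangle,\ \langle\nabla^pK(t),\Phi_p'\rangle\big)
$$

in distribution. Here $\Phi_p$ and $\Phi_p'$ come from Poisson processes that share $\eta_s$ and are otherwise independent.

By (12), the expected products converge and are dominated by an integrable function of $(s,t)$. Writing the sum over $j$ as an integral over $s$, and using $d\mu(z)=\sigma^mq(\sigma t)\,dt$, we find

$$
\sum_j\mathbb E(\mathbb E_j\Gamma_j)^2=(\kappa_p+o(1))\,\lambda\tau^2f(x_0)^3 .
$$

Finally, $\tau^2=(\lambda f(x_0))^{-2-2p/m}$. ∎

**4.3. Proof of Theorem 2.** The positivity of $\kappa_p$ is Corollary 1. We have

$$
y-P_n=\frac1n\sum_{i>N}\big(g(\psi(X_i))-g(X_i)\big).
$$

Conditioning on the centres gives

$$
y=P_n+\Big(1-\frac Nn\Big)\Big(W-\int g\,d\mu\Big)+\zeta,
$$

where $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le n^{-1}\mathbb E\big(g(\psi(X))-g(X)\big)^2$ for an independent $X$ with law $\mu$.

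Apply Lemma 1 to all $N$ centres. On $\mathcal E$, the last difference vanishes unless $X\in U$, and then $D(X)\le r(X)$. Hence (2) gives

$$
\mathbb E\zeta^2\le \frac{C(\varepsilon/\sigma)^2}{n\sigma^m}=o\Big(\frac1{n\sigma^m}\Big).
$$

By Lemma 2, $\mathbb EW-\int g\,d\mu=O(N^{-2/m})=o(\sigma^2)$. The bias of $y$ is therefore as in (3).

By Lemma 3,

$$
\frac Nn\operatorname{var}W=o\Big(\frac1{n\sigma^m}+\sigma^4\Big).
$$

Only the first $N$ terms of $P_n$ can be correlated with $W$, so

$$
|\operatorname{cov}(P_n,W)|\le C\Big(\frac1{n\sigma^m}\cdot\frac Nn\operatorname{var}W\Big)^{1/2}=o\Big(\frac1{n\sigma^m}+\sigma^4\Big).
$$

Thus $\operatorname{var}y=(1+o(1))(\operatorname{var}P_n+\operatorname{var}W)+o(\sigma^4)$. Formula (3) and Lemma 3 complete the proof. ∎

## 5. Linear projections and the number of centres

A search that folds the data cannot detect where a centre lies within its fibre, so the weights cannot correct for that position.

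**Theorem 3.** *Assume (A) and (F). There is a constant $c>0$ such that, along every admissible sequence, eventually*

$$
\mathbb E\big(y(x_0)-f(x_0)\big)^2\ge(\beta^2+o(1))\sigma^4+\frac{c}{N\sigma^m}.
$$

*Proof.* The law of $SX_1$ and the norm $\rho'$ satisfy (A) and (B) at $Sx_0$, in full dimension $k$. Lemma 2 therefore gives, uniformly for $v$ near $Sx_0$,

$$
\mathbb E(n_j/n\mid SX_j=v)=\frac{1+O(N^{-2/k})}{N}.\tag{13}
$$

Choose the cut-off in $g$ so that only such $v$ matter. Given $SX_1,\dots,SX_n$, the weights are fixed and the centres are independent. By (13), $\mathbb Ey=(1+O(N^{-2/k}))\mathbb EP_n$. Since $k\le m$, the bias is again as in (3). By (13) and Jensen's inequality,

$$
\operatorname{var}y\ge\sum_j\mathbb E\big[(n_j/n)^2\operatorname{var}(g(X_j)\mid SX_j)\big]\ge\frac{1-o(1)}N\big(\mathbb Eg^2-\mathbb Eg\bar g\big),
$$

where $g=g(X_1)$ and $\bar g=\mathbb E(g\mid SX_1)$. Note that $\mathbb Eg^2\ge c\sigma^{-m}$.

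If $k<m$, use local coordinates on $M$ whose first $k$ components are $Sx$. Integrating (2) over the remaining coordinates gives $\bar g\le C\sigma^{-k}$. Hence $\mathbb Eg\bar g=o(\sigma^{-m})$.

If $k=m$, the sheet through $x_1$ carries a fixed positive share of the density of $SX_1$ near $Sx_0$, and $g$ vanishes on that sheet. Hence $\mathbb Eg\bar g\le(1-c)\mathbb Eg^2$.

In both cases, $\operatorname{var}y\ge c/(N\sigma^m)$. ∎

**5.1. Normal random projections.** We now decide which of the two conditions a random layer satisfies.

**Proposition 1.** *Let $\mu$ have a positive $C^2$ density on a compact $C^\infty$ $m$-manifold $M\subset\mathbb R^d$ without boundary, and fix $x_0\in M$. Let $S$ be a $k\times d$ matrix with independent standard normal entries, and put $\rho(v)=|Sv|$. Almost surely, (B) holds with Euclidean $\rho_0$ if $k>m$, and (F) holds if $1\le k\le m$.*

*Proof.* Almost surely, $S$ has maximal rank on $T$. The map $(S,x)\mapsto S(x-x_0)$ is a submersion for $x\ne x_0$. By the parametric transversality theorem (Guillemin and Pollack, 1974), for almost every $S$ the point $Sx_0$ is a regular value of $S$ restricted to $M\setminus\{x_0\}$.

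If $k>m$, this means that $Sx_0$ has no other preimage. Injectivity on $T$ gives (B) near $x_0$, and compactness gives it elsewhere.

If $k\le m$, then $Sx_0$ is a regular value of $S$ on all of $M$. Covering its compact fibre by submersion charts shows that $SX_1$ has a positive $C^2$ density near $Sx_0$. When $k=m$, the map $S:M\to\mathbb R^m$ is not onto, so its degree modulo 2 is zero. The fibre of the regular value $Sx_0$ thus has an even number of points, which provides $x_1$. ∎

Our error statements for a random layer are conditional on $S$. For $k>m$ one may also use $S$ inside the neurons, as Skubalska-Rafajłowicz (2008) does. Theorem 2 then applies directly to the law of $SX_1$, again with $p=2$. The quantity estimated becomes the density of the projected data, which is $f(x_0)$ divided by the Jacobian of $S$ on $T$.

**5.2. How many centres are needed.** If $\beta\ne0$, the best mean-square error of the Parzen estimator as $\sigma\to0$ has order $n^{-4/(m+4)}$. Define

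$$
\gamma_p=1-\frac{8p}{(m+4)(m+2p)} .
$$

**Corollary 2.** *Assume (A) and $\beta\ne0$.*

1. *Under (B), with $p$ as in Theorem 2, some admissible widths give mean-square error $O(n^{-4/(m+4)})$ at $x_0$ if and only if $\liminf N/n^{\gamma_p}>0$. If $N/n^{\gamma_p}\to\infty$ and $\sigma\asymp n^{-1/(m+4)}$, the ratio of the errors of the net and of the Parzen estimator tends to one.*
2. *Under (F), attaining this rate with admissible widths requires $\liminf N/n>0$.*

*Proof.* In Theorem 2, the first two terms are $O(n^{-4/(m+4)})$ exactly when $\sigma\asymp n^{-1/(m+4)}$. For such widths, the third term divided by $n^{-4/(m+4)}$ has order $(n^{\gamma_p}/N)^{1+2p/m}$. These widths are admissible whenever $N\ge cn^{\gamma_p}$. This proves the first part.

Under (F), Theorem 3 forces $\sigma\le Cn^{-1/(m+4)}$ and $N\sigma^m\ge cn^{4/(m+4)}$. Together these give $N\ge cn$. ∎

Table 1. Exponent of $n$ in the number of centres required by Corollary 2.

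| Search along the data | $m=1$ | $m=2$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|---|
| Euclidean | 9/25 | 5/9 | 33/49 | 65/81 | 45/49 |
| Any other norm | – | 2/3 | 27/35 | 55/63 | 20/21 |
| Folded | 1 | 1 | 1 | 1 | 1 |

For example, take standard normal data in the plane and $|x_0|^2\ne2$. A Euclidean search after any invertible linear map needs a number of centres of order $n^{5/9}$. A search in $\ell_1$, in $\ell_\infty$, or even in $\ell_{2.001}$ needs order $n^{2/3}$.

## 6. Conclusions

Under our assumptions, the asymptotic accuracy of a net with nearest-centre weights depends on two properties of the search. The search must separate the point of estimation from the rest of the data, or the counts cannot reduce the order of the number of centres. Given separation, the first-order error cancels if and only if the search norm is Euclidean along the data. On a compact smooth $m$-manifold without boundary, a normal random projection to $m+1$ dimensions has both properties almost surely at any given point.

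These results are pointwise and hold in fixed dimension. They do not cover very small nets in very high dimension. Nor do they determine the integrated error after a projection, to which its self-intersections and singular points may contribute.
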